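# Exact Convergence Rates of Incremental Algorithms for the Wasserstein Distributionally Robust Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein distributionally robust support vector machine (DRSVM) is a nonsmooth finite-sum problem over a norm cone. Li, Chen, and So solve it by an incremental subgradient method (ISG) and an incremental proximal point algorithm (IPPA). Under quadratic growth, they show that the distance to the optimal set is $O(k^{-1/2})$ after $k$ epochs. For the Euclidean cone, they verify this growth only when some optimal solution is strictly feasible. In this paper, we remove that assumption and determine the exact worst-case exponents. With step sizes of order $1/k$, the objective gap of the last iterate is $O(1/k)$ on every instance. The distance is also $O(1/k)$, except on two explicit non-generic classes, where it is $O(k^{-2/3})$ and $O(k^{-1/2})$, respectively. No strict complementarity is needed. We give DRSVM instances showing that none of the three exponents can be improved for either algorithm.

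## 1 Introduction

Wasserstein distributionally robust optimization trains a model against the least favorable distribution near the data. For the support vector machine, duality [18] leads to the convex program

$$
\min_{x=(w,\lambda)\in\mathcal K} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathcal K=\{(w,\lambda)\in\mathbb R^d\times\mathbb R:\|w\|_q\le\lambda\},\tag{1}
$$

where

$$
f_i(x)=p_i(x)+\tfrac c2\|w\|^2,\qquad p_i(x)=\epsilon\lambda+\max\{1-w^Tz_i,\ 1+w^Tz_i-\kappa\lambda,\ 0\}.
$$

Here $z_i$ is a feature vector multiplied by its label, $\epsilon>0$ is the Wasserstein radius, $\kappa\ge0$ is the cost of changing a label, $c\ge0$, and $q\in\{1,2,\infty\}$. Norms without a subscript are Euclidean. We write $f^*$ for the optimal value and $\mathcal X$ for the optimal set, which is nonempty and compact.

Li, Chen, and So [12] developed efficient implementations of ISG and IPPA for (1). Their rate analysis uses the following notions.

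**Definition 1 (Growth conditions).** Problem (1) is *sharp* if $f-f^*\ge\sigma\operatorname{dist}(\cdot,\mathcal X)$ at all feasible points near $\mathcal X$, for some $\sigma>0$. It has *quadratic growth* (QG) with constant $\sigma>0$ if $f-f^*\ge\sigma\operatorname{dist}^2(\cdot,\mathcal X)$ at all feasible points near $\mathcal X$.

The main theorem of [12] gives linear convergence on sharp instances, using geometrically decaying steps. Under QG, with steps $\gamma/(nk)$ and $\gamma>1/(2\sigma)$, it gives $\operatorname{dist}(x^k,\mathcal X)=O(k^{-1/2})$. An $O(1/k)$ objective gap is also stated there, although the proof treats only the distance. For $q=2$, growth is verified only when $\mathcal X$ meets $\operatorname{int}\mathcal K$. Otherwise the guarantee is an $O(k^{-1/2})$ gap for the best iterate.

The distance rate $O(k^{-1/2})$ goes back to Nedić and Bertsekas [17]. Later last-iterate analyses of nonsmooth incremental methods [7, 13, 14] give objective gaps $\tilde O(k^{-1/2})$ in the convex case and $\tilde O(1/k)$ in the strongly convex case, so they do not improve it. Gürbüzbalaban, Ozdaglar, and Parrilo [10] obtain distance $O(1/k)$, but for unconstrained strongly convex sums with twice differentiable components. Other work on robust classification, such as [19, 20], studies different algorithms. We know of no earlier general distance bound better than $O(k^{-1/2})$ for ISG or IPPA on non-sharp instances of (1).

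We show that the kinks of the loss do not prevent the rate of the smooth case. A slowdown can come only from the curvature of the cone, in two situations that we call *apical* and *tangential* (Definition 2). Table 1 summarizes the results.

**Table 1:** Bounds on $\operatorname{dist}(x^k,\mathcal X)$ for non-sharp instances, with steps $\gamma/(nk)$ and $\gamma$ large enough.

| Instances | In [12] | This paper |
|---|---|---|
| $q\in\{1,\infty\}$ | $O(k^{-1/2})$ | $O(k^{-1})$, with the same steps |
| $q=2$, $\mathcal X\cap\operatorname{int}\mathcal K\neq\emptyset$ | $O(k^{-1/2})$ | $O(k^{-1})$, with the same steps |
| $q=2$, apical | growth not known | $O(k^{-2/3})$ |
| $q=2$, tangential | growth not known | $O(k^{-1/2})$ |
| $q=2$, all others | growth not known | $O(k^{-1})$ |

These results concern the order in $k$ on a fixed instance. The implied constants depend on the instance and the run, and our estimates of them can be exponential in $d$.

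## 2 Epigraphical Projection-based Incremental Algorithms

A *run* starts in some epoch $k_0\ge1$ from a feasible point. Epoch $k$ starts at $x_0^k=x^k$, visits each sample once, and ends at $x^{k+1}=x_n^k$. The order may change arbitrarily between epochs. We label the samples in the order of the current epoch.

**Incremental projected subgradient algorithm (ISG).**

$$x_i^k=\operatorname{proj}_{\mathcal K}(x_{i-1}^k-\alpha_kg_i^k),\qquad g_i^k\in\partial f_i(x_{i-1}^k).$$

**Incremental proximal point algorithm (IPPA).**

$$x_i^k=\arg\min_{x\in\mathcal K}\Big\{f_i(x)+\tfrac1{2\alpha_k}\|x-x_{i-1}^k\|^2\Big\}.$$

We often omit $k$ and write $x_i=(w_i,\lambda_i)$. Both updates have the form

$$
x_i=x_{i-1}-\alpha(g_i+n_i),\qquad g_i=v_i+c\,(w(\xi_i),0),\quad v_i\in\partial p_i(\xi_i),\quad n_i\in N_{\mathcal K}(x_i).\tag{2}
$$

Here $\xi_i=x_{i-1}$ for ISG and $\xi_i=x_i$ for IPPA, $w(\xi)$ is the $w$-part of $\xi$, and $N_{\mathcal K}$ is the normal cone. Since $\mathcal K$ is a cone, $\langle n_i,x_i\rangle=0$ and $\langle n_i,y\rangle\le0$ for all $y\in\mathcal K$.

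Our upper bounds allow the two updates to be mixed. Of the $p_i$, they use only that each is convex and piecewise affine and that their average is coercive on $\mathcal K$. They therefore also cover mini-batches of equal size.

Put $h_k=n\alpha_k$. We consider positive step sizes such that

$$
h_k\text{ is nonincreasing},\qquad \sum_k h_k^2<\infty,\qquad \frac1{h_{k+1}}-\frac1{h_k}\le\frac1\gamma\ \text{ for large }k.\tag{$S_\gamma$}
$$

These conditions imply $\sum_kh_k=\infty$, and $h_k/h_{k+1}\le e^{h_k/\gamma}$ for large $k$. The choice $h_k=\gamma/k$ satisfies $(S_\gamma)$. The choices $h_k=\log(k+1)/k$ and $h_k=k^{-b}$, $1/2<b<1$, satisfy it for every $\gamma$.

Throughout, $C$ denotes a positive constant that is independent of $k$ and may change between occurrences. The next estimate is standard [5, 12, 17]. Our version does not assume bounded subgradients.

**Lemma 2.1.** *Under $(S_\gamma)$, for every $y\in\mathbb R^{d+1}$,*

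$$
\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2h_k(f(x^k)-f(y))+2\alpha_k\sum_i\langle n_i^k,y\rangle+Ch_k^2(1+\|x^k\|^2),\tag{3}
$$

*where $C$ depends only on the instance and on an upper bound for the $h_k$. The run converges to a point $x^\infty\in\mathcal X$, the vectors $g_i^k,n_i^k$ are bounded, and $\|x_i^k-x^k\|=O(h_k)$.*

## 3 A Corrected Distance Inequality for One Epoch

The term $Ch_k^2$ in (3) is what limits the usual analysis to distance $O(\sqrt{h_k})$. It cannot simply be dropped, because the iterates jump across kinks. We show that it can be absorbed into a correction $\Phi_k=O(h_k^2)$ of the squared distance, so that it does not accumulate. To allow for a curved cone, we compare $\mathcal K$ with a polyhedron $D$.

**Proposition 3.1.** *Assume $(S_\gamma)$. Let $D\supseteq\mathcal K$ be a polyhedron on which $f\ge f^*$. Suppose that $n_i^k=\bar n_i^k+\nu_i^k$ for large $k$, where the $\nu_i^k$ are bounded and $\bar n_i^k$ is normal to $D$ at a point of $D$ within $O(h_k)$ of $x^k$. Put $\nu^k=\frac1n\sum_i\nu_i^k$ and fix $\delta\in(0,1]$. Then there are*

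$$
0\le\Phi_k\le Ch_k^2,\qquad \hat x^k\in D\ \text{ with }\ \|\hat x^k-x^k\|\le Ch_k,\qquad \hat g^k\in\partial f(\hat x^k)+N_D(\hat x^k)
$$

*such that, for all large $k$ and all $y\in\mathbb R^{d+1}$,*

$$
\begin{aligned}
\|x^{k+1}-y\|^2+\Phi_{k+1}\le{}&\|x^k-y\|^2+\Phi_k-2h_k\langle\hat g^k+\nu^k,\hat x^k-y\rangle\\
&+\delta h_k(f(\hat x^k)-f^*)+3h_k^2\|\nu^k\|^2+Ch_k^2(\|x^k-y\|+h_k).
\end{aligned}\tag{4}
$$

The point $\hat x^k$ is the projection of $x^k$ onto a nearby intersection of kink hyperplanes and faces of $D$. The correction $\Phi_k$ pays for switching between such intersections. The proof is in Appendix A.

The construction is motivated by the perceptron cycling theorem [2, 6] and by invariant regions for error diffusion [1]. Projecting iterates onto an active manifold or stratum is a device used in [8, 9]. A related acceleration is known for the Frank–Wolfe method with preset steps under strict complementarity; see [21].

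## 4 Convergence Rate Analysis of Incremental Algorithms

We first settle the growth question left open in [12]. For $q=2$ and $c=0$, the next result is close to known error bounds for the second-order cone [15, 16]. We give a direct proof because we need its intermediate estimates.

**Proposition 4.1.** *Every instance of (1) has QG.*

Let $p=\frac1n\sum_ip_i$ and $\mathcal P=\arg\min_{\mathcal K}p$. Thus $\mathcal P$ is the optimal set when the quadratic term is removed.

**Definition 2.** An instance of (1) is

- *tangential* if $q=2$, $c=0$, it is not sharp, and $\inf_{\mathbb R^{d+1}}f=f^*$;
- *apical* if $q=2$, $c>0$, and $\{0\}\subsetneq\mathcal P\subseteq\partial\mathcal K$;
- *regular* otherwise.

In an apical instance, $f\ge p\ge p(0)=f(0)$ on $\mathcal K$, with equality throughout only at the origin. Hence $\mathcal X=\{0\}$.

**Remark 4.2.** Both exceptional classes are non-generic. For fixed data and $\kappa$, at most one $\epsilon$ is apical: if $0\in\mathcal P$, then increasing $\epsilon$ makes $\mathcal P=\{0\}$. For fixed data and a fixed ratio $\epsilon/\kappa$, at most one $\kappa>0$ is tangential. Indeed, the objective is then independent of $\kappa$ in the variables $(w,\kappa\lambda)$. A tangential instance has a nonzero unconstrained minimizer on $\partial\mathcal K$ by Lemma B.2. Decreasing $\kappa$ makes that point strictly feasible, so the instance becomes sharp by the same lemma.

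Our main result is the following. Its proof is in Appendix B.

**Theorem 4.3.** *Consider any instance of (1), and let $\sigma$ be a QG constant. There is a finite $\gamma_0\ge1/(2\sigma)$, independent of the run, such that every run of ISG or IPPA satisfying $(S_\gamma)$ has the following properties.*

1. *If $\gamma>1/(2\sigma)$, then $f(x^k)-f^*=O(h_k)$ and $\operatorname{dist}(x^k,\mathcal X)=O(h_k^{1/2})$.*
2. *If the instance is regular and $\gamma>\gamma_0$, then $\operatorname{dist}(x^k,\mathcal X)=O(h_k)$.*
3. *If the instance is apical and $\gamma>\gamma_0$, then $\operatorname{dist}(x^k,\mathcal X)=O(h_k^{2/3})$.*

*If $q\in\{1,\infty\}$ or $\mathcal X\cap\operatorname{int}\mathcal K\ne\emptyset$, then the instance is regular and one may take $\gamma_0=1/(2\sigma)$.*

Taking $h_k=\gamma/k$ gives Table 1. Taking $h_k=\log(k+1)/k$ gives the same rates up to a logarithm, without knowledge of $\sigma$ or $\gamma_0$.

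## 5 Tightness Results

The following instances show that all three exponents are exact. In each, the samples are visited in the listed order, and the conclusion holds for both ISG and IPPA. In part 1, ISG takes $v_i$ to be the gradient of an active affine piece. The proofs are in Appendix C.

**Proposition 5.1.**

1. *Let $q\in\{2,\infty\}$, $z_1=(1,0)$, $z_2=(0,0)$, $\kappa=3$, $\epsilon=1/8$, and $c\in[0,1/8]$, with $c>0$ if $q=\infty$. This instance is regular. From $x^1=(1,1,2)$, every sequence $\alpha_k\in(0,1]$ with $\alpha_k\to0$ gives*
$$\limsup_k k\,(f(x^k)-f^*)>0,\qquad \limsup_k k\operatorname{dist}(x^k,\mathcal X)>0.$$

2. *Let $q=2$, $z_1=(2,1)$, $z_2=(2,-1)$, $\kappa=5$, $\epsilon=2$, and $c=1$. This instance is apical. For any steps satisfying $(S_\gamma)$, the run from $x^{k_0}=(t,0,t)$, with $t>0$ small and $k_0$ large, satisfies*
$$\limsup_k h_k^{-2/3}\operatorname{dist}(x^k,\mathcal X)>0.$$

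3. *Let $q=2$, $\kappa=3$, $\epsilon=3/10$, $c=0$, and*
$$z_1=(1,1,0),\quad z_2=(2,0,0),\quad z_3=(0,-N,0),\quad z_4=(1,-1,0),\quad z_5=(0,N,0),$$
*where $N$ is a sufficiently large absolute constant. This instance is tangential. For any steps satisfying $(S_\gamma)$, the run from $x^{k_0}=(1,0,t,\sqrt{1+t^2})$, with $t>0$ small and $k_0$ large, satisfies*
$$\limsup_k h_k^{-1/2}\operatorname{dist}(x^k,\mathcal X)>0.$$

## 6 Conclusion and Future Work

With steps $\gamma/(nk)$ and $\gamma$ large enough, the worst-case distance exponents of ISG and IPPA are $1$ on regular instances, $2/3$ on apical instances, and $1/2$ on tangential instances. The last-iterate objective gap is always $O(1/k)$. We have not determined the best dependence of the constants on the data. It would also be useful to extend the classification to other $\ell_q$ cones.

# Appendix

Section A proves the one-epoch inequalities, Section B the upper bounds, and Section C the lower bounds. Put $m=d+1$. We use the following classical error bounds.

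- **(E1)** [11] If $\varphi$ is finite, convex, and piecewise affine, and $S=\{\varphi\le t\}\ne\emptyset$, then $\operatorname{dist}(x,S)\le C(\varphi(x)-t)_+$ for all $x$.
- **(E2)** [3, 11] For intersecting polyhedra $S_1,S_2$, one has $\operatorname{dist}(x,S_1\cap S_2)\le C\max_j\operatorname{dist}(x,S_j)$ for all $x$. The same holds on bounded sets if $S_1$ is a polyhedron meeting the interior of a closed convex set $S_2$.

## A: One-Epoch Inequalities

**Proof of Lemma 2.1.** Let $L$ be a common Lipschitz constant of the $p_i$. Nonexpansiveness of the projection for ISG, and monotonicity of $\partial f_i+N_{\mathcal K}$ for IPPA, give

$$\|x_i-x_{i-1}\|\le\alpha(L+c\|x_{i-1}\|).$$

Consequently $\|x_i-x^k\|\le Ch(1+\|x^k\|)$ and $\|g_i\|+\|n_i\|\le C(1+\|x^k\|)$. When $c=0$, we have $\|n_i\|\le2L$. By (2) and convexity,

$$\|x_i-y\|^2\le\|x_{i-1}-y\|^2-2\alpha\langle g_i,x_i-y\rangle+2\alpha\langle n_i,y\rangle,$$

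$$\langle g_i,x_i-y\rangle\ge f_i(\xi_i)-f_i(y)-\|g_i\|\|x_i-\xi_i\|\ge f_i(x^k)-f_i(y)-Ch(1+\|x^k\|^2).$$

Summing over $i$ gives (3). For fixed $y\in\mathcal X$, it follows that

$$\|x^{k+1}-y\|^2\le(1+Ch_k^2)\|x^k-y\|^2-2h_k(f(x^k)-f^*)+Ch_k^2.$$

Thus $\|x^k-y\|$ converges and $\sum_kh_k(f(x^k)-f^*)<\infty$. Since $\sum_k h_k=\infty$, some cluster point lies in $\mathcal X$. Taking that point as $y$ shows that the whole sequence converges. ∎

Let $\mathcal H$ be a finite family of affine hyperplanes in $\mathbb R^m$. Let $\mathcal A$ consist of $\mathbb R^m$ and all nonempty intersections of members of $\mathcal H$.

**Lemma A.1.** *For every $R>0$ there are $0=b_0<\dots<b_m$ such that the function*

$$\Phi(x,h)=\max_{A\in\mathcal A}\{b_{\operatorname{codim}A}^2h^2-\operatorname{dist}^2(x,A)\}\in[0,b_m^2h^2]$$

*has the following property for all sufficiently small $h>0$, uniformly in $x$. If $A$ attains the maximum and $j=\operatorname{codim}A$, then $\operatorname{dist}(x,A)\le b_jh$, and every $H\in\mathcal H$ with $\operatorname{dist}(x,H)\le(b_j+R)h$ contains $A$.*

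**Proof.** Let $C_0$ be a constant in (E2) for all intersecting pairs $(A,H)\in\mathcal A\times\mathcal H$. Choose $b_{j+1}^2>b_j^2+C_0^2(b_j+R)^2$. The choice $A=\mathbb R^m$ shows that $\Phi\ge0$, which gives the first claim.

Suppose that $H\not\supseteq A$ and $\operatorname{dist}(x,H)\le(b_j+R)h$. Disjoint affine subspaces have positive distance, and there are finitely many pairs. Hence $A\cap H\neq\emptyset$ when $h$ is small. This intersection has codimension $j+1$ and lies within $C_0(b_j+R)h$ of $x$. Its value in the maximum therefore exceeds $b_j^2h^2$, contradicting the choice of $A$. ∎

**Proof of Proposition 3.1.** Consider the differences of the affine pieces of each $p_i$, together with the affine functions defining $D$. Let $\mathcal H$ consist of the zero sets of those that are nonconstant.

Write $x=x^k$, $x^+=x^{k+1}$, $h=h_k$, and $v=\frac1n\sum_i(v_i+\bar n_i)$. Choose $R_0$ so that, for large $k$, all inner iterates and the base points of all $\bar n_i$ lie within $R_0h$ of $x^+$. Choose $L_1\ge\|v\|+c(\|x\|+1)$ for all large $k$. Apply Lemma A.1 with $R=2R_0+6L_1/\delta$, and set $\Phi_k=\Phi(x^k,h_k)$.

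Let $A$, of codimension $j$, attain $\Phi(x^+,h)$. Let $T$ be the orthogonal projector onto the direction space of $A$, and let $B$ be the closed ball of radius $(b_j+R)h$ about $x^+$. Put $\hat x=(\hat w,\hat\lambda)=\operatorname{proj}_A(x)$. Then $\|\hat x-x^+\|\le(b_j+R_0)h$.

Each of the affine functions above either vanishes on $A$ or has constant sign on $B$. So a piece of $p_i$ that is active somewhere in $B$ is active throughout $A\cap B$. Likewise $A\cap B\subseteq D$, since $x^+\in D$, and a constraint active somewhere in $B$ is active throughout $A\cap B$. It follows that

$$v\in\partial p(x')+N_D(x')\qquad\text{for every }x'\in A\cap B.$$

Thus $\hat g=v+c(\hat w,0)$ belongs to $\partial f(\hat x)+N_D(\hat x)$, and

$$f^*\le f(x')\le f(\hat x)+\langle\hat g,x'-\hat x\rangle+\tfrac c2\|x'-\hat x\|^2\qquad(x'\in A\cap B).$$

Let $t=6h/\delta$. For large $k$ we have $\|\hat g\|\le L_1$ and $ct\le1$. Then $x'=\hat x-tT\hat g$ lies in $A\cap B$, and the last inequality gives

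$$3h^2\|T\hat g\|^2\le\delta h(f(\hat x)-f^*).\tag{5}$$

By (2), $x^+=x-hG$ with $G=\hat g+\nu+O(h)$. The quadratic function $\|\cdot-y\|^2-\operatorname{dist}^2(\cdot,A)$ has gradient $2(\hat x-y)$ at $x$ and Hessian $2T$. Moreover, since $h_{k+1}\le h$,

$$\Phi_{k+1}\le b_j^2h^2-\operatorname{dist}^2(x^+,A),\qquad \Phi_k\ge b_j^2h^2-\operatorname{dist}^2(x,A).$$

Therefore

$$\|x^+-y\|^2+\Phi_{k+1}\le\|x-y\|^2+\Phi_k-2h\langle G,\hat x-y\rangle+h^2\|TG\|^2.$$

Now (4) follows from (5) and $\|TG\|^2\le3\|T\hat g\|^2+3\|\nu\|^2+Ch^2$. ∎

## B: Convergence Rate Analysis of Incremental Algorithms

### Growth conditions

For $c>0$, all optimal solutions have the same $w$-part $w^*$. Put $Q(x)=\frac c2\|w-w^*\|^2$ and $\tilde p=f-Q$. The function $\tilde p$ is convex and piecewise affine, and $\nabla Q=0$ on $\mathcal X$. By first-order optimality, $\tilde p\ge f^*$ on every convex set $D\supseteq\mathcal K$ on which $f\ge f^*$.

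**Lemma B.1.** *Let $c>0$ and $D=\{\ell(w)\le\lambda\}\supseteq\mathcal K$, where $\ell$ is $\|\cdot\|_q$ or a linear function, and $\ell(w^*)=\|w^*\|_q$. If $f\ge f^*$ on $D$, then $\operatorname{dist}^2(\cdot,\mathcal X)\le C(f-f^*)$ on bounded subsets of $D$.*

**Proof.** For $x\in D$, the point $x'=(w^*,\max\{\lambda,\|w^*\|_q\})$ satisfies $\|x'-x\|\le C\|w-w^*\|$. The function $f(w^*,\cdot)$ is piecewise affine on $[\|w^*\|_q,\infty)$, so $\operatorname{dist}(x',\mathcal X)\le C(f(x')-f^*)$. Hence

$$\operatorname{dist}(x,\mathcal X)\le C(f(x)-f^*+\|w-w^*\|).$$

It remains to use $Q(x)\le f(x)-f^*$. ∎

For $q=2$ and a unit vector $e$, put

$$D_e=\{x:\langle e,w\rangle\le\lambda\},\qquad \psi_e(x)=\|w\|-\langle e,w\rangle\ge0.$$

The sets $\mathcal K$ and $D_e$ have the same normal cone at $t(e,1)$ for $t>0$. So if such a point minimizes a finite convex function over $\mathcal K$, it also does so over $D_e$.

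**Lemma B.2.** *Let $q=2$ and $p^*=\min_{\mathcal K}p$. If $\mathcal P$ meets $\operatorname{int}\mathcal K$ or equals $\{0\}$, then $\operatorname{dist}(\cdot,\mathcal P)\le C(p-p^*)$ on bounded subsets of $\mathcal K$. Otherwise $\mathcal P\subseteq\mathbb R_+(e,1)$ for a unit vector $e$, we have $p\ge p^*$ on $D_e$, and on bounded sets*

$$
\psi_e\le C(p-p^*)\ \text{ in }\mathcal K,\qquad \operatorname{dist}^2(\cdot,\mathcal P)\le C(p-p^*+\psi_e)\ \text{ in }D_e.\tag{6}
$$

**Proof.** Let $S=\{p\le p^*\}$, so that $\mathcal P=S\cap\mathcal K$. The interior case follows from (E1) and (E2). If $\mathcal P=\{0\}$, then $p-p^*$ is positively homogeneous near $0$ and positive on $\mathcal K\setminus\{0\}$. Compactness and convexity give the claim.

Otherwise $\mathcal P$ is a convex subset of $\partial\mathcal K$ containing a point $\bar x\ne0$. It lies on one ray $\mathbb R_+(e,1)$, and $p\ge p^*$ on $D_e$. The set $S$ misses $\operatorname{int}D_e$, because a segment from $\bar x$ into $\operatorname{int}D_e$ enters $\operatorname{int}\mathcal K$. For $x\in D_e$, it follows that

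$$0\le\lambda-\langle e,w\rangle\le\sqrt2\operatorname{dist}(x,S)\le C(p(x)-p^*).$$

This proves the first bound in (6). Next,

$$\big\|w-\|w\|e\big\|^2=2\|w\|\psi_e(x),\qquad \big|\lambda-\|w\|\big|\le\lambda-\langle e,w\rangle+\psi_e(x).$$

So the squared distance from $x$ to the ray is at most $C(p-p^*+\psi_e)$. Applying (E2) to $S$ and the ray gives the second bound. ∎

**Proof of Proposition 4.1.** For $c>0$, use Lemma B.1 with $D=\mathcal K$. For $c=0$ and $q=2$, use Lemma B.2. For $c=0$ and $q\in\{1,\infty\}$, (E1) and (E2) give sharpness. ∎

### Proof of Theorem 4.3

We need a variant of Chung's lemma in which contraction holds only on average.

**Lemma B.3.** *Assume $(S_\gamma)$, and let $s>0$ and $a>s/\gamma$. Suppose that $u_k\ge0$ and, for all large $k\le l$,*

$$u_{k+1}\le(1-a_kh_k)u_k+Ch_k^{s+1},\qquad\sum_{j=k}^l(a_j-a)h_j\ge-C.$$

*Then $u_k=O(h_k^s)$.*

**Proof.** The ratios $t_k=u_k/h_k^s$ satisfy $t_{k+1}\le e^{(s/\gamma-a_k)h_k}t_k+Ch_k$. With $b=a-s/\gamma>0$, iteration gives

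$$t_l\le C+C\sum_{k<l}h_k\exp\Big(-b\sum_{k<j<l}h_j\Big).$$

The sum is bounded by a multiple of $\int_0^\infty e^{-bt}\,dt$. ∎

Write $r_k=\operatorname{dist}(x^k,\mathcal X)$ and $\Delta_k=f(x^k)-f^*$. All estimates below are for large $k$.

**Part 1.** Inequality (3) and QG give $r_{k+1}^2\le(1-2\sigma h_k)r_k^2+Ch_k^2$. Hence $r_k^2=O(h_k)$ by Lemma B.3.

For the objective gap, we adapt the midpoint argument of Beretta, Cesari, Colomboni, and Paudice [4]. Given a large $l$, choose $k<l$ with $1\le\sum_{j=k}^{l-1}h_j\le2$. Then $h_k\le e^{2/\gamma}h_l$. Summing (3) with $y=\operatorname{proj}_{\mathcal X}(x^k)$ gives an index $j_0\in[k,l)$ with $\Delta_{j_0}=O(h_l)$. For a suitable $\eta=Ch_l$, all $j\in[k,l)$ and all $y\in\mathcal K$ satisfy

$$f(x^{j+1})\le f(x^j)+\eta,\qquad\|x^{j+1}-y\|^2\le\|x^j-y\|^2-2h_j(f(x^j)-f(y)-\eta).$$

Suppose that $f(x^l)>f(x^{j_0})+4(m+1)\eta$. For $i=0,\dots,m+1$, let $y_i$ be the last of $x^{j_0},\dots,x^l$ with value at most $\tau_i=f(x^{j_0})+4i\eta$. Then $y_i$ precedes $x^l$, and all iterates from $y_i$ to $x^l$ have value greater than $\tau_i-\eta$.

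For $i'<i$, the midpoint of $y_i$ and $y_{i'}$ has value at most $\tau_i-2\eta$. The distance to this midpoint therefore strictly decreases from $y_i$ to $x^l$. Equivalently, $\langle x^l-y_i,x^l-y_{i'}\rangle<0$. But $\mathbb R^m$ contains at most $m+1$ vectors with pairwise negative inner products. This contradiction proves $\Delta_l=O(h_l)$.

**Parts 2 and 3.** Assume $\gamma>1/(2\sigma)$, so that part 1 applies. On sharp instances it already gives $r_k=O(h_k)$. We may thus assume that the instance is neither sharp nor tangential. If $c=0$, this means that $q=2$, the last alternative of Lemma B.2 holds, and $\inf_{\mathbb R^m}f<f^*$.

For $q=2$, write $n_i=\mu_i(e_i,-1)$, where $\mu_i\ge0$, $\|e_i\|\le1$, and $e_i=w_i/\|w_i\|$ if $w_i\ne0$. The $\mu_i$ are bounded, and $\mu_i>0$ forces $\|w_i\|=\lambda_i$. Put $\mu^k=\frac1n\sum_i\mu_i^k$.

When Proposition 3.1 is used, put $V_k=r_k^2+\Phi_k$ and $\hat r_k=\operatorname{dist}(\hat x^k,\mathcal X)$. We have $|\hat r_k^2-V_k|\le Ch(r_k+h)$. Young's inequality gives $Ch^2(r_k+h)\le\delta'hV_k+C'h^3$ for any fixed $\delta'>0$. Thus, for bounded $a_k$,

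$$
V_k-a_kh\hat r_k^2+Ch^2(r_k+h)\le(1-(a_k-\delta')h)V_k+C'h^3.\tag{7}
$$

**Setup for Cases 1 and 2.** Suppose that $q\in\{1,\infty\}$ or $x^\infty\neq0$.

If $q\in\{1,\infty\}$, take $D=\mathcal K$. If $q=2$ and $x^\infty\in\operatorname{int}\mathcal K$, take $D=\mathbb R^m$. In both situations Proposition 3.1 applies with $\nu_i=0$, and the term $\mu^k\psi$ below is understood to be zero.

Otherwise $q=2$ and $x^\infty=t(e,1)$ with $t>0$. Take $D=D_e$, $\psi=\psi_e$, and

$$\bar n_i=\mu_i(e,-1),\qquad\nu_i=\mu_i(e_i-e,0).\tag{8}$$

Near $x^\infty$, the function $\psi$ is smooth, and both $\psi$ and $\nabla\psi$ vanish on $\mathcal X$. So $\psi(x_i)\le C(r_k+h)^2=O(h)$. If $\mu_i>0$, then $\bar n_i$ is normal to $D_e$ at $x_i-(0,\psi(x_i))$. Hence Proposition 3.1 applies. Moreover,

$$\nu^k=\mu^k\nabla\psi(\hat x)+O(h),\qquad\|\nu^k\|\le C(r_k+h),$$

and $\langle\nabla\psi(\hat x),\hat x-y\rangle\ge\psi(\hat x)$ for $y\in\mathcal X$, by convexity.

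In all three situations, take $y=\operatorname{proj}_{\mathcal X}(x^k)$ in (4). Since $\langle\hat g,\hat x-y\rangle\ge f(\hat x)-f^*\ge0$, we obtain

$$V_{k+1}\le V_k-(2-\delta)h\langle\hat g,\hat x-y\rangle-2h\mu^k\psi(\hat x)+Ch^2(r_k+h).\tag{9}$$

**Case 1: $c>0$, and $q\in\{1,\infty\}$ or $x^\infty\ne0$.** First suppose that $q\in\{1,\infty\}$ or that $\mathcal X$ meets $\operatorname{int}\mathcal K$. We claim that

$$\langle\hat g,\hat x-y\rangle\ge(2\sigma-o(1))\hat r_k^2.\tag{10}$$

Strong convexity in $w$ gives

$$\langle\hat g,\hat x-y\rangle\ge f(\hat x)-f^*+Q(\hat x)=(\tilde p(\hat x)-f^*)+2Q(\hat x),$$

and both terms on the right are nonnegative. So (10) holds if $\tilde p(\hat x)-f^*\ge2\sigma\hat r_k^2$.

If not, (E1) places $\hat x$ within $C\hat r_k^2$ of $S=\{\tilde p\le f^*\}$. Also $\operatorname{dist}(\hat x,\mathcal K)\le C\hat r_k^2$: this distance is at most $\psi(\hat x)$ when $D=D_e$, and is eventually zero otherwise. Since $S\supseteq\mathcal X$, (E2) gives $x'\in S\cap\mathcal K$ with $\|x'-\hat x\|\le C\hat r_k^2$. Then

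$$Q(x')\ge f(x')-f^*\ge\sigma\operatorname{dist}^2(x',\mathcal X).$$

As $\sqrt Q$ is Lipschitz, $\sqrt{Q(\hat x)}\ge\sqrt\sigma\,\hat r_k-C\hat r_k^2$. This proves (10).

Combining (7), (9), and (10), with $\delta,\delta'$ small, gives $V_{k+1}\le(1-ah)V_k+Ch^3$ for any fixed $a<4\sigma$. Since $4\sigma>2/\gamma$, Lemma B.3 gives $V_k=O(h_k^2)$.

In the remaining situation, $q=2$ and $\mathcal X$ is a single nonzero boundary point. Lemma B.1 on $D_e$ gives $f(\hat x)-f^*\ge\sigma_1\hat r_k^2$, where $\sigma_1>0$ depends only on the instance. The same conclusion follows from (9) for $\gamma>2/\sigma_1$.

**Case 2: $c=0$ and $x^\infty\ne0$.** Here $\mu^k\le M:=\max\{1,2L\}$. By (6),

$$f(\hat x)-f^*+\mu^k\psi(\hat x)\ge\frac{\mu^k}{M}\big(f(\hat x)-f^*+\psi(\hat x)\big)\ge\sigma_1\mu^k\hat r_k^2,$$

where $\sigma_1>0$ depends only on the instance. Thus (7) and (9) give

$$V_{k+1}\le(1-(\sigma_1\mu^k-\delta')h)V_k+Ch^3.$$

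Individual multipliers may vanish, but their average is bounded below. Fix $\bar y=(\bar w,\bar\lambda)$ with $f(\bar y)<f^*$. This point is infeasible, so $\tau=\|\bar w\|-\bar\lambda>0$. Also $\langle n_i,\bar y\rangle\le\tau\mu_i$. Summing (3) with $y=\bar y$ gives

$$\sum_{j=k}^lh_j\mu^j\ge\mu_*\sum_{j=k}^lh_j-C,\qquad\mu_*=\frac{f^*-f(\bar y)}{\tau}>0.$$

Lemma B.3 now gives $V_k=O(h_k^2)$ for $\gamma>2/(\sigma_1\mu_*)$.

**Case 3: $q=2$, $x^\infty=0$, and $\mathcal X\ne\{0\}$.** Take $u\in\mathcal X\setminus\{0\}$. If $c>0$, then $w(u)=w^*=0$. So for every $c\ge0$ we have $c\,w(u)=0$ and $p(u)=p(0)$.

Eventually $v_i\in\partial p_i(0)$, which gives $\sum_i\langle g_i,u\rangle\le0$. Also $\langle n_i,u\rangle\le0$. Thus $\langle x^k,u\rangle$ is eventually nondecreasing. It is nonnegative because $\mathcal K$ is self-dual, and it tends to zero. Hence it is eventually zero.

If $c>0$, then $u\in\operatorname{int}\mathcal K$, so $x^k=0$. If $c=0$, then $\mathcal X\subseteq\mathbb R_+(e,1)$, so $x^k\in\mathbb R_+(-e,1)$. On the latter ray, $f$ is piecewise affine with unique minimizer $0$. Therefore $r_k\le C\Delta_k=O(h_k)$.

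It remains to treat $q=2$ and $\mathcal X=\{0\}$. Since the instance is not sharp, Lemma B.2 forces $c>0$. Here $\tilde p=p$, so $0\in\mathcal P$ and $p^*=f^*$. The same lemma then forces $\mathcal P\neq\{0\}$.

**Case 4: $\mathcal X=\{0\}$, and $\mathcal P$ contains a point $u\in\operatorname{int}\mathcal K$.** Now $f\ge p\ge f^*$ on $\mathbb R^m$. Apply Proposition 3.1 with $D=\{\lambda\ge0\}$, $\bar n_i=0$, $\nu_i=n_i$, and $\delta=1$. Lemma B.1 gives $f(\hat x)-f^*\ge\sigma_1\hat r_k^2$, with $\sigma_1$ depending only on the instance.

We use the moving center $y_k=Mh_ku$, where $M$ is a large constant. Since $u$ is interior, $\langle n_i,u\rangle\le-\rho\|n_i\|$ for some fixed $\rho>0$. Together with $\langle n_i,x_i\rangle=0$, this gives

$$\langle n_i,\hat x-y_k\rangle\ge(M\rho-C)h\|n_i\|,$$

where $C$ is independent of $M$. The $n_i$ are bounded, so for large $M$ the two terms in (4) that involve $\nu^k$ have nonpositive sum.

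Eventually $y_k\in\mathcal P$, so $f(y_k)=f^*+O(h^2)$. Also $\|y_{k+1}-y_k\|=O(h^2)$ by $(S_\gamma)$. Hence $W_k=\|x^k-y_k\|^2+\Phi_k$ satisfies

$$W_{k+1}\le W_k-\sigma_1h\hat r_k^2+Ch^2(r_k+h).$$

We have $|W_k-\hat r_k^2|\le Ch(r_k+h)$ and $r_k^2\le2W_k+Ch^2$, so (7) also holds for $W_k$. Lemma B.3 gives $r_k=O(h_k)$ for $\gamma>2/\sigma_1$.

**Case 5: the instance is apical.** Take $e$ from Lemma B.2, $D=D_e$, and the splitting (8). By (6) and part 1,

$$\psi_e(x_i)\le C(f(x_i)-f^*)=O(h).$$

So Proposition 3.1 applies as before. Use it with $\delta=1$ and $y=0$. Lemma B.1 again gives $f(\hat x)-f^*\ge\sigma_1\hat r_k^2$.

If $r_k\le h^{2/3}$, then $V_{k+1}\le Ch^{4/3}$ directly. Suppose that $r_k>h^{2/3}$. Whenever $\mu_i>0$, we have $\|w_i\|=\|x_i\|/\sqrt2\ge h^{2/3}/2$. Put $\theta_i=\|e_i-e\|\le2$, so that $\langle e_i-e,w_i\rangle=\|w_i\|\theta_i^2/2$. Then

$$-2h\langle\nu_i,\hat x\rangle+3h^2\|\nu_i\|^2\le h\mu_i\big(-\|w_i\|\theta_i^2+Ch\theta_i\big)\le\frac{Ch^3}{\|w_i\|}\le Ch^{7/3}.$$

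Averaging over $i$, and using (4) and (7), gives

$$V_{k+1}\le(1-\sigma_1h/2)V_k+Ch^{7/3}.$$

Let $\gamma>8/(3\sigma_1)$, so that $b=\sigma_1/2-4/(3\gamma)>0$. The ratios $t_k=V_k/h_k^{4/3}$ satisfy $t_{k+1}\le\max\{C,\ e^{-bh_k}t_k+Ch_k\}$. They are therefore bounded, and $r_k=O(h_k^{2/3})$.

These cases are exhaustive. Let $\gamma_0$ be the largest of $1/(2\sigma)$ and the thresholds of the cases that can occur for the instance. None of these depends on the run.

Finally, suppose that $q\in\{1,\infty\}$ or that $\mathcal X$ meets $\operatorname{int}\mathcal K$. If $c=0$, the instance is sharp. If $c>0$, it is not apical, and only Case 3 and the first part of Case 1 can occur. So the instance is regular, and $\gamma_0=1/(2\sigma)$ suffices. ∎

## C: Proofs of the Tightness Results

We write $w[j]$ for the $j$-th coordinate of $w$. In parts 2 and 3 of Proposition 5.1, the optimal solution is unique. By (3), taking $t$ small and $k_0$ large keeps all inner iterates in any prescribed neighborhood of it.

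### Proof of Proposition 5.1(1)

As in the smooth lower bound of [10], we show that fast convergence would force steps too small to converge that fast.

On $\mathcal K\setminus\{0\}$, the second affine piece of each $p_i$ is inactive. Thus, on $\mathcal K$,

$$p_1=\lambda/8+(1-w[1])_+,\qquad p_2=\lambda/8+1.$$

We may use these formulas in (2) for IPPA, and also for ISG away from the origin. With $x^*=(1,0,1)$, convexity gives, on $\mathcal K$,

$$f(x)-f(x^*)\ge\tfrac18(\lambda-w[1])+\tfrac18|w[1]-1|+\tfrac c2w[2]^2.$$

Hence $\mathcal X=\{x^*\}$. The instance is regular, since $0\notin\mathcal P$ and decreasing $\lambda$ from $x^*$ decreases $f$. Put $s(x)=w[1]+\lambda$. The same inequality gives

$$|s(x)-2|\le16(f(x)-f^*),\qquad f(x)-f^*\le f_1(x)-f_1(x^*)\le5(f(x)-f^*).\tag{11}$$

*The origin is never visited.* Write $s_i=s(x_i)$. Let $\theta_1\in[0,1]$ be the magnitude of the hinge slope used in the first step, and let $\theta_2=0$. Since $(1,0,1)\in\mathcal K$,

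$$s_i\ge s_{i-1}+\alpha\big(\theta_i-\tfrac18-c\,w(\xi_i)[1]\big),\qquad c\,w(\xi_i)[1]\le s(\xi_i)/16.$$

Suppose that $s_0\ge1$. If $w(\xi_1)[1]<1$, then $\theta_1=1$ and $s_1\ge1+3\alpha/4$. Otherwise $s(\xi_1)\ge2$, which gives $s_1\ge7/4\ge1+3\alpha/4$ for both methods. Next, either $s_2\ge s_1$, or

$$s_2\ge(1-\alpha/16)s_1-\alpha/8\ge1.$$

By induction, $s\ge1$ throughout the run.

At a nonzero point of $\mathcal K$ with $w[2]=0$, every normal vector has zero second coordinate. Since $\alpha c<1$, equation (2) shows that $w_i[2]=0$ would imply $w_{i-1}[2]=0$. So this coordinate never vanishes.

*The rate.* Suppose that $\Delta_k=o(1/k)$. Then all inner iterates tend to $x^*$, and $\langle n_i,(1,0,1)\rangle\to0$. Thus

$$s_i-s_{i-1}=\alpha(\theta_i-\tfrac18-c+o(1)).$$

For ISG, $\theta_1\in\{0,1\}$, so $|s_2-s_0|\ge(\frac14-o(1))\alpha$. For IPPA, $f_1(x_1)\le f_1(x_0)$, so (11) gives $|s_1-2|\le80\Delta_k$, while $|s_2-s_1|\ge(\frac18-o(1))\alpha$. In both cases, (11) yields

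$$\alpha_k\le C(\Delta_k+\Delta_{k+1})=o(1/k).$$

Near $x^*$ we have $|n_i[2]|\le C|w_i[2]|$. Hence $|w_i[2]|\ge(1-C\alpha)|w_{i-1}[2]|$, and therefore $|w^k[2]|\ge k^{-o(1)}$. This contradicts QG and $\Delta_k=o(1/k)$. The distance claim follows because $f$ is locally Lipschitz. ∎

### Proof of Proposition 5.1(2)

We have $p\ge1+2(\lambda-w[1])$, with equality on $\mathcal K\cap\{\|x\|\le1/4\}$. So $\mathcal P$ is a nontrivial segment of $\mathbb R_+(1,0,1)$ containing $0$, and the instance is apical.

Keep the run in this neighborhood, with $\alpha_k<1$. At its nonzero feasible points, only the first affine piece is active. A step from such a point therefore reads

$$w_i=w_{i-1}+\alpha(z_i-w(\xi_i)-\mu_ie_i),\qquad\lambda_i=\lambda_{i-1}+\alpha(\mu_i-2).$$

For $s=w[1]+\lambda$, this gives

$$s_i=s_{i-1}-\alpha\,w(\xi_i)[1]+\alpha\mu_i(1-e_i[1]).\tag{12}$$

We claim that every iterate is a nonzero boundary point with $w[1]\ge0$, and that $\mu_i\ge3/8$. Suppose that $x_{i-1}=\lambda_{i-1}(b,1)$, with $\lambda_{i-1}>0$, $\|b\|=1$, and $b[1]\ge0$. From $\lambda_i\ge\langle b,w_i\rangle$ and $\langle b,z_i\rangle\ge-1$, we get

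$$\mu_i-2\ge-1-\tfrac14-\mu_i.$$

Thus $\mu_i\ge3/8$ and $x_i\in\partial\mathcal K$. Equation (12) and $w[1]\le s/2$ give $s_i>0$. Finally, $w_i$ is a positive multiple of $(1-\alpha)w_{i-1}+\alpha z_i$ for ISG, and of $w_{i-1}+\alpha z_i$ for IPPA. So $w_i[1]>0$, and the claim follows by induction.

Put $\rho_k=r_k+\alpha_k$. All inner iterates have norm $O(\rho_k)$. The second coordinate of the second step gives

$$\alpha\le C\big(|w_1[2]|+|w_2[2]|+\alpha|e_2[2]|\big)\le C\rho_k\big(|e_1[2]|+|e_2[2]|\big).$$

Since $1-e_i[1]\ge e_i[2]^2/2$, summing (12) over the epoch yields

$$s(x^{k+1})-s(x^k)\ge\frac{\alpha_k^3}{C\rho_k^2}-C\alpha_k\rho_k.$$

If $r_k=o(\alpha_k^{2/3})$, the right side is eventually positive. This is impossible, because $s(x^k)$ is positive and tends to zero. ∎

### Proof of Proposition 5.1(3)

Near $x^*=(1,0,0,1)$, direct calculation gives

$$f(x)-f(x^*)=\tfrac1{10}\big(|w[1]+w[2]-1|+|w[1]-w[2]-1|+|1+2w[1]-3\lambda|\big).$$

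Thus $x^*$ is an unconstrained minimizer, and $\mathcal X=\{x^*\}$. The feasible points $(1,0,t,\sqrt{1+t^2})$ have gap $O(t^2)$ and distance at least $|t|$ from $x^*$. Hence the instance is tangential.

Keep the run near $x^*$. Each step divides $w[3]$ by $1+\alpha\mu_i/\|w_i\|$, so $w[3]$ never vanishes. Suppose that $r_k^2=o(\alpha_k)$. We show that eventually $\mu_i=0$ in every step. Then $w[3]$ is eventually a nonzero constant, contradicting $x^k\to x^*$.

Below, the constants $C,C_1,C_2,C_3,c_1$ are independent of $N$, and $o(\cdot)$ refers to $k\to\infty$ with $N$ fixed. Put $b=(-\frac12,\frac12,-\frac13)$. For $i=0,\dots,5$, define

$$\eta_i=(w_i[1]-1,\ w_i[2],\ \lambda_i-1)-N\alpha b+N\alpha\,\mathbf 1_{\{i=3,4\}}\,(0,1,0).$$

This change of variables removes the large moves caused by $z_3$ and $z_5$. Equation (2) becomes

$$\eta_i=\eta_{i-1}-\alpha(\tilde g_i+\tilde n_i),\qquad\tilde n_i=\mu_i\big((1,0,-1)+o(1)\big).$$

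Here $\tilde g_i$ is a subgradient of $\varphi_i$, taken at $\eta_{i-1}$ for ISG and at $\eta_i$ for IPPA, where

$$\varphi_1=\epsilon\eta[3]+(-\eta[1]-\eta[2])_+,\qquad\varphi_2=\epsilon\eta[3]+(2\eta[1]-3\eta[3])_+,$$

$$\varphi_4=\epsilon\eta[3]+(\eta[2]-\eta[1])_+,\qquad\varphi_3=\varphi_5=\epsilon\eta[3].$$

These functions do not depend on $N$. Their sum is the norm

$$\tfrac12\big(|\eta[1]+\eta[2]|+|\eta[1]-\eta[2]|+|2\eta[1]-3\eta[3]|\big).$$

From $\langle n_i,x_i-x_{i-1}\rangle\ge0$, we get $2\mu_i\le|\langle(e_i,-1),g_i\rangle|$. Since $e_i\to(1,0,0)$, eventually $\mu_i\le C$, and so $\|\eta_i-\eta_0\|\le C\alpha$.

If $\mu_i>0$, then $\lambda_i-w_i[1]=\|w_i\|-w_i[1]=o(\alpha)$ by our supposition. In the new variables,

$$\mu_i>0\quad\Longrightarrow\quad\eta_i[1]-\eta_i[3]=(N/6-o(1))\alpha.\tag{13}$$

In particular, $\langle\tilde n_i,\eta_i\rangle\ge-o(1)\|\eta_i\|$. The calculation in the proof of Lemma 2.1 now gives

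$$\|\eta_5\|^2\le\|\eta_0\|^2-4c_1\alpha\|\eta_0\|+C\alpha^2$$

for some $c_1>0$. Hence $\|\eta_5\|\le\|\eta_0\|-c_1\alpha$ whenever $\|\eta_0\|\ge C_1\alpha$, for a suitable $C_1$.

Passing to the next epoch changes $\eta$ by $N(\alpha_k-\alpha_{k+1})b=o(\alpha_k)$. So $t_k=\|\eta_0^k\|$ eventually satisfies

$$t_{k+1}\le t_k+C\alpha_k,\qquad\text{and}\qquad t_{k+1}\le t_k-\tfrac{c_1}2\alpha_k\ \text{ if }t_k\ge C_1\alpha_k.$$

Since $\sum_k\alpha_k=\infty$, we have $t_k<C_1\alpha_k$ for arbitrarily large $k$. Since $\alpha_{k+1}/\alpha_k\to1$, induction from such an index gives $t_k\le C_2\alpha_k$ for all later $k$. Therefore eventually $\|\eta_i^k\|\le C_3\alpha_k$ for every $i$. If $N>12C_3$, this bound and (13) force $\mu_i=0$ for all large $k$, as required. ∎
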